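# Tight Logarithmic Bounds for One-Hop XOR Coding at a Planar Wireless Relay

Claude

*Autonomous unpublished manuscript*

***Abstract*—One-hop XOR is the coding scheme behind many cross-layer designs for multiple unicast sessions. In this paper, we determine how far it can fall below the information-theoretic capacity of a planar network in which n sessions cross a single relay. Suppose that all nodes have unit range, only the relay forwards, and each source is more than 1+δ from its destination. We show that XOR coding attains the whole capacity region within a factor O(log min{n, 1/δ}), for all hyperlink capacities and conflict graphs. This order is tight when the uplinks are sufficiently faster than the downlink. With fast uplinks, an arbitrarily small spread in the ranges can raise the gap to Ω(n^0.369), and any list of N codes fixed before the rates are known can lose a factor Ω(√n/log N). With a common range no such list is needed, since a maximum-weight XOR code can be found in O(n³) time.**

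## I. Introduction

One-hop XOR coding, introduced with opportunistic listening in COPE [2], lets a relay combine packets whose receivers have overheard one another's traffic. Session decomposition [3] turns each such combination into a multicast session. Shao and Li [1] gave a distributed algorithm that approaches the maximum utility for a fixed set $\mathcal M$ of these sessions. They set aside both the choice of $\mathcal M$ and the construction of optimal codes.

Earlier work on these two issues follows two lines. The geometric line bounds the number of packets that one XOR can contain [4, 5]. In particular, [5] shows that the terminals of a valid combination are in convex position. These results compare XOR with routing, not with capacity. The index coding line [6, 7] allows arbitrary codes, and there XOR coding is known as clique covering. For general side information, its known approximation factors are $n^{1-o(1)}$ [8, 9]. A factor of 3 holds when the side information is an undirected unit disk graph [10].

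The last result does not apply to a relay, because a session has two endpoints and overhearing between sessions need not be mutual. To our knowledge, neither a polylogarithmic guarantee nor an unbounded gap was known for a planar relay with a common range. We study the $n$-session version of the cross network in [1], in which only the relay forwards. Our contributions are the following.

- **Guarantee.** With a common range, XOR coding is within a factor $O(\log\min\{n,1/\delta\})$ of capacity, nonlinear codes included (Theorem 1).
- **Matching construction.** Suppose also that all hyperlinks conflict and the uplinks are $\lambda$ times as fast as the downlink. Then the worst-case gap is $\Theta(\min\{1+\lambda,\log n,\log(1/\delta)\})$ (Theorem 2).
- **Unequal ranges.** For large $\lambda$, nearly equal ranges already allow a polynomial gap (Theorem 3).
- **Code selection.** For large $\lambda$, every fixed $\mathcal M$ of polynomial size loses a factor $\Omega(\sqrt n/\log n)$ on some rate vector of a common-range network (Proposition 1). With a common range, the session scheduling rule of [1] can instead be evaluated over all XOR codes in $O(n^3)$ time (Proposition 2).

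We borrow several ideas. In revealed preference theory with two goods, every point lies on its own budget line. Rose [11] proved that minimal cycles then have length two, and Boodaghians and Vetta [12] proved that the two-cycles form a perfect graph. Lemma 2 and the last step of Lemma 3 adapt these facts to circles. Our sources lie off their own circles, so Rose's conclusion fails, and our main task is to bound this failure.

Partitions into acyclic sets were used for index coding in [13]. The tournament in Theorem 2 appears in [14]. Theorem 3 combines a three-cycle of disks, as in [12], with lexicographic products, as in [15]. What is new in these two theorems is the realization of the full recursions by overhearing.

All proofs are given in the appendices.

## II. One-Hop XOR Coding versus Capacity at a Planar Relay

### A. Problem Setting and Formulation

A *relay network* has a relay $o$ at the origin of the plane and $n$ unicast sessions with independent messages. Session $i$ has source $s_i$ and destination $t_i$, where

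$$|s_i|<1,\qquad |t_i|<1,\qquad |s_i-t_i|>1+\delta. \tag{1}$$

We call $\delta\in(0,1)$ the *margin*. We write $i\to j$ if $t_i$ overhears $s_j$, that is, $|t_i-s_j|\le1$. We write $i\leftrightarrow j$ if $i\to j$ and $j\to i$. A set of sessions is a *clique* if $i\leftrightarrow j$ for all its pairs. It is *acyclic* if it contains no directed cycle of $\to$.

There are $n+1$ lossless hyperlinks. Uplink $j$ is $(s_j,\{o\}\cup\{t_i:i\to j\})$, and the downlink is $(o,\{t_1,\dots,t_n\})$. Thus each source encodes only its own message, and destinations do not transmit.

The hyperlink capacities and the conflict graph are arbitrary. Time sharing among independent sets gives a polytope $\Lambda$ of average capacity vectors $(c_0,c_1,\dots,c_n)$, where $c_0$ belongs to the downlink. Schedules do not depend on the messages.

The *capacity region* $\mathcal C$ is the closure of the set of rate vectors $\boldsymbol x$ that arbitrary block codes achieve with vanishing error for some $\boldsymbol c\in\Lambda$.

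In the scheme of [1], side information buffers hold uncoded packets, and each XOR is decoded on reception. A multicast session must therefore be a clique. Let $\mathcal M$ be a set of cliques, and let $\mathcal M^+$ be $\mathcal M$ together with all singletons. The constraints of the master problem in [1] reduce to the existence of $\boldsymbol c\in\Lambda$ and $\boldsymbol z\ge0$ with

$$x_i\le c_i,\qquad x_i\le\sum_{m\in\mathcal M^+:\,i\in m}z_m\quad\forall i,\qquad \sum_{m\in\mathcal M^+}z_m\le c_0. \tag{2}$$

We denote this region by $\mathcal R(\mathcal M)$, and by $\mathcal R_\oplus$ when $\mathcal M$ contains every clique. The *gap* of a network is the least $\gamma$ with $\mathcal C\subseteq\gamma\mathcal R_\oplus$.

Our lower bounds use the *$\lambda$-collision model*. In it, all hyperlinks conflict, the downlink has capacity 1, and each uplink has capacity $\lambda>0$. We put

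$$G_\lambda(g)=\frac{1+\lambda}{1+\lambda/g}\ \ge\ \frac12\min\{1+\lambda,\ g\}. \tag{3}$$

### B. Performance Guarantee

We first bound what any code can gain over XOR.

**Theorem 1.** *For every relay network with $n$ sessions and margin $\delta$, and for all hyperlink capacities and conflict graphs, $\mathcal C\subseteq\gamma\mathcal R_\oplus$ with*

$$\gamma=8\left\lceil\log_2\min\{n,\ 33/\delta^2\}\right\rceil+8. \tag{4}$$

For a fixed margin, the gap is thus bounded independently of $n$. For a utility $\sum_iw_i\ln x_i$ with nonnegative weights summing to one, the optimum over $\mathcal R_\oplus$ is within $\ln\gamma$ of the optimum over $\mathcal C$.

### C. A Matching Construction

Both logarithms in (4) are necessary.

**Theorem 2.** *For every integer $d\ge0$, there is a relay network with $2^{d+1}-1$ sessions and margin $10^{-12d-4}$ whose gap in the $\lambda$-collision model is at least $G_\lambda(1+d/2)$.*

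*Consequently, for $n\ge2$ and $\delta\le1/2$, the worst-case gap in this model over networks with at most $n$ sessions and margin $\delta$ is*

$$\Theta\big(\min\{1+\lambda,\ \log n,\ \log(1/\delta)\}\big). \tag{5}$$

The better code also uses only XOR operations. It differs from the scheme of [1] in that destinations store coded packets and decode them later. For suitable weights $w_i$, it improves the logarithmic utility by $\ln G_\lambda(1+d/2)$. No choice of $\mathcal M$, step size or approximation parameter $\beta$ in [1] recovers this loss.

### D. Unequal Transmission Ranges

Now let source $j$ have its own range $r_j$, so that $i\to j$ means $|t_i-s_j|\le r_j$. Each source must still reach the relay and fail to reach its own destination.

**Theorem 3.** *For every $\sigma\in(0,1/4)$ and $n=3^d$, there is such a planar network with $n$ sessions and all $r_j\in[1-\sigma,1+\sigma]$ whose gap in the $\lambda$-collision model is at least $G_\lambda(n^{1-\log_32})$.*

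Here $1-\log_32>0.369$. The same gap occurs with a common range $R=\max_jr_j$ in three dimensions: raise each $s_j$ to height $(R^2-r_j^2)^{1/2}$. So Theorem 1 needs both the common range and the plane.

### E. Session Scheduling without a Fixed Code List

We return to the common range. Theorem 1 allows every clique as a code, and a short list cannot replace them.

**Proposition 1.** *For every $n=k^2$ with $k\ge2$, there is a relay network with the following property in the $\lambda$-collision model with $\lambda\ge k$. If $\mathcal M$ consists of $N\ge1$ cliques and $\mathcal R_\oplus\subseteq\gamma\mathcal R(\mathcal M)$, then*

$$\gamma\ge\frac{\sqrt n}{2+2\log_2N}.$$

The scheduling rule of [1], given by equations (10) and (17) there, selects the multicast session of largest total back-pressure. Taken over all cliques, this is a maximum-weight clique problem, which is NP-hard on general graphs. Algorithm 1 solves it at a planar relay. It needs only the overhearing relation and the circular order of the sources around $o$.

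**Algorithm 1** Code selection for weights $w_i\ge0$

1. **for** each session $v$ **do**
2. &emsp;List the sessions $j\leftrightarrow v$ by the counterclockwise angle from $s_v$ to $s_j$.
3. &emsp;**for** each listed $j$, in order, **do**
4. &emsp;&emsp;$F(j)\leftarrow w_j+\max\big(\{0\}\cup\{F(i): i\text{ listed before }j,\ i\leftrightarrow j\}\big)$
5. &emsp;**end for**
6. &emsp;Let $m_v$ consist of $v$ and a sequence attaining $\max_jF(j)$, if the list is nonempty.
7. **end for**
8. Return a set $m_v$ of largest weight.

**Proposition 2.** *In a relay network with a common range, Algorithm 1 returns a maximum-weight clique in $O(n^3)$ operations.*

## III. Numerical Examples

The smallest case of Theorem 2 has a simple realization. Place three sources at radius 0.8, spaced by $120^\circ$. Place $t_i$ at radius 0.7 in the direction of $s_{i+1}$, with indices taken modulo 3. Then $t_i$ is at distance 0.1 from $s_{i+1}$ and 1.3 from the other two sources.

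No two sessions form a clique, so the scheme of [1] needs three downlink transmissions for packets $y_1,y_2,y_3$. Yet the two transmissions $y_1\oplus y_3$ and $y_2\oplus y_3$ suffice.

Table I evaluates the bound of Theorem 2 for deeper constructions. These are worst-case networks with very small margins, which Theorem 1 shows to be unavoidable as the gap grows.

TABLE I
THROUGHPUT RATIO $G_\lambda(1+d/2)$ OVER OPTIMAL ONE-HOP XOR

| $d$ | Sessions | $\lambda=1$ | $\lambda=10$ | $\lambda\to\infty$ |
|---|---|---|---|---|
| 1 | 3 | 1.20 | 1.43 | 1.5 |
| 2 | 7 | 1.33 | 1.83 | 2 |
| 4 | 31 | 1.50 | 2.54 | 3 |
| 8 | 511 | 1.67 | 3.67 | 5 |

## IV. Conclusions

We have determined the order of the largest possible improvement over one-hop XOR coding at a single planar relay with a common range. With fast uplinks it is logarithmic, and it becomes polynomial if the ranges may differ. We have also shown that a fixed code list can be costly, and that with a common range it can be replaced by an exact polynomial-time rule. The constant in (5), the exact exponent for unequal ranges, and the case of several forwarding nodes remain open.

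## Appendix A: Proof of Theorem 1

Capacity is limited by acyclic sets, whereas XOR coding is limited by sets with no pair $i\leftrightarrow j$. We show that, within a quadrant, each set of the second kind splits into logarithmically many sets of the first kind.

### 1) Outer bound

If $\boldsymbol x\in\mathcal C$, then some $\boldsymbol c\in\Lambda$ satisfies

$$x_i\le c_i\quad\forall i,\qquad \sum_{i\in A}x_i\le c_0\quad\text{for every acyclic }A. \tag{6}$$

The second inequality is the acyclic bound of [7]. We recall the argument.

Given all messages except the $i$th, everything $t_i$ receives is a function of uplink $i$. Given the messages outside $A$ and the downlink, one can decode all of $A$, treating $j$ before $i$ whenever $i\to j$. Fano's inequality gives (6) for achievable vectors. Compactness of $\Lambda$ extends it to their closure.

### 2) Geometry of a quadrant

Let $s_j$ have radius $h_j$ and polar angle $\theta_j$. The closed unit disk $D_i$ around $t_i$ contains $o$ in its interior. Let $\rho_i(\theta)\in(0,2)$ be the distance from $o$ to its boundary in direction $\theta$. By (1) and the triangle inequality,

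$$i\to j\iff h_j\le\rho_i(\theta_j),\qquad\qquad h_j>\rho_j(\theta_j)+\delta. \tag{7}$$

Let $u$ and $v$ be the components of $t_i$ along and perpendicular to direction $\theta$. Then $\rho_i=u+\sqrt{1-v^2}$, with $u'=v$ and $v'=-u$. Since $|u|\le\sqrt{1-v^2}$, we get $|\rho_i'|\le2$.

Conditions (2) and (6) depend on the positions only through $\to$. Shrinking the configuration slightly toward $o$ makes every overhearing inequality strict, while preserving $\to$ and (1). After a further small perturbation, we may assume that the $t_i$ are distinct, the $\theta_j$ are distinct, and no two functions $\rho_i$ agree at any $\theta_j$.

Divide the sessions into four groups according to the quadrant containing the source. Fix one group. Its source angles form a finite ordered set $X$ inside an interval $\Theta$ of length $\pi/2$. For $i\ne j$, define

$$H(i,j)=\{\theta\in X:\rho_i(\theta)>\rho_j(\theta)\}.$$

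Then $H(j,i)=X\setminus H(i,j)$. From (7) we obtain two rules:

$$i\to j\ \text{ implies }\ \theta_j\in H(i,j), \tag{8}$$

$$i\to j\ \text{ and }\ \theta_j\in H(k,i)\ \text{ imply }\ k\to j. \tag{9}$$

**Lemma 1.** *Each $H(i,j)$ is an initial or a final segment of $X$, possibly empty or all of $X$.*

*Proof.* It suffices to show that $\rho_i-\rho_j$ has at most one zero in $\Theta$. Suppose that the two circles meet at distinct points $P$ and $Q$. The midpoint of $PQ$ is $M=(t_i+t_j)/2$, and

$$|M|^2=\frac{|t_i|^2+|t_j|^2}{2}-\frac{|t_i-t_j|^2}{4}<1-\frac{|t_i-t_j|^2}{4}=|P-M|^2.$$

Hence $\langle P,Q\rangle=|M|^2-|P-M|^2<0$. The directions of $P$ and $Q$ therefore differ by more than $\pi/2$. ∎

**Lemma 2.** *Within the group, write $i\prec j$ if $i\leftrightarrow j$ and $\theta_i<\theta_j$. Then $\prec$ is a strict partial order.*

*Proof.* Let $i\prec j\prec k$. By (8), $H(i,j)$ contains $\theta_j$ but not $\theta_i$. By Lemma 1 it contains $\theta_k$, so (9) and $j\to k$ give $i\to k$.

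Likewise $H(k,j)$ contains $\theta_j$ but not $\theta_k$. It therefore contains $\theta_i$, and $j\to i$ gives $k\to i$. ∎

Chains of this order are cliques, and antichains are the sets with no pair $i\leftrightarrow j$.

### 3) Splitting an antichain

Fix an antichain $A$. All sessions in Lemmas 3–5 belong to $A$.

**Lemma 3.** *One can number the sessions of $A$ as $1,\dots,|A|$ and choose angles $\xi_j\in X$ so that*

$$\xi_j\in H(j,k)\quad\text{whenever }k<j\text{ or }j\to k. \tag{10}$$

*Proof. Step 1: choice of the angles.* Let $W_j=X\cap\bigcap_{k:\,j\to k}H(j,k)$. Each set $H(j,k)$ in this intersection is an interval of $X$ containing $\theta_k$.

Suppose that two of them, $H(j,k)$ and $H(j,l)$, are disjoint. Then $\theta_k\in H(l,j)$, so $l\to k$ by (9). Symmetrically $k\to l$, which is impossible in $A$. Pairwise intersecting intervals have a common point, so $W_j\neq\emptyset$. Put $\xi_j=\min W_j$.

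Write $i\Rightarrow j$ if $\xi_j\in H(i,j)$. It remains to show that $\Rightarrow$ is acyclic. A numbering in which $i\Rightarrow j$ implies $i>j$ then satisfies (10).

*Step 2: no cycle of length two.* Suppose that $j\Rightarrow k$ and $k\Rightarrow j$. Then $H(j,k)$ contains $\xi_k$ but not $\xi_j$. By symmetry assume $\xi_j<\xi_k$, so that $H(j,k)$ is a final segment.

The predecessor of $\xi_k$ in $X$ is not in $W_k$. Hence there is an $l$ with $k\to l$ and $H(k,l)=\{\theta\in X:\theta\ge\xi_k\}$. By (8), $\theta_l\ge\xi_k$. Thus $\theta_l\in H(j,k)$, and (9) gives $j\to l$.

On the other hand, $\xi_j<\xi_k$ gives $\rho_l(\xi_j)>\rho_k(\xi_j)>\rho_j(\xi_j)$. This contradicts $\xi_j\in W_j$.

*Step 3: no longer cycle.* A shortest cycle of $\Rightarrow$ has length at least three and no chord. Compare the functions $\rho$ of its members. At $\xi_v$, the predecessor of $v$ is highest and $v$ is second. In particular, the angles $\xi_v$ on the cycle are distinct.

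Let $j$ have the least such angle, and let $l\Rightarrow i\Rightarrow j\Rightarrow k$ be consecutive on the cycle, where possibly $l=k$. Then

$$\rho_i>\rho_j>\rho_l\ \text{ at }\xi_j,\qquad \rho_l>\rho_i>\rho_j\ \text{ at }\xi_i,\qquad \rho_j>\max\{\rho_i,\rho_l\}\ \text{ at }\xi_k.$$

The interval $H(i,j)$ contains $\xi_j$ and $\xi_i$ but not $\xi_k$, so $\xi_j<\xi_i<\xi_k$. But $H(j,l)$ contains $\xi_j$ and $\xi_k$ and not $\xi_i$, contrary to Lemma 1. ∎

With this numbering, define for $1\le\mu\le|A|$

$$f_\mu=\max_{i\le\mu}\rho_i,\qquad Z_\mu=\{j\ge\mu:\rho_j(\theta_j)<f_\mu(\theta_j)\}.$$

**Lemma 4.** *Each $Z_\mu$ is the union of two acyclic sets.*

*Proof.* For $j\in Z_\mu$, let $I_j=\{\theta\in X:\rho_j(\theta)\ge f_\mu(\theta)\}$. By Lemma 1 this is an interval of $X$. It contains $\xi_j$ by (10), and it does not contain $\theta_j$. So $\theta_j$ lies to the left or to the right of all of $I_j$. This divides $Z_\mu$ into two classes.

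Consider the first class, and put $e_j=\min I_j$. Let $j\to k$ be an arc within the class, and suppose that $e_k\le e_j$. Then

$$\theta_k<e_k\le e_j\le\xi_j.$$

By (8) and (10), $H(j,k)$ contains $\theta_k$ and $\xi_j$, so it contains $e_k$. Thus $\rho_j(e_k)>\rho_k(e_k)\ge f_\mu(e_k)$. It follows that $e_k\in I_j$, so $e_k=e_j$ and $\rho_k(e_k)<\rho_j(e_j)$.

Hence the pair $(e_j,-\rho_j(e_j))$ strictly increases in lexicographic order along every arc, and the class is acyclic. Reversing the order of $X$ preserves (8), (10) and Lemma 1, so the same argument handles the second class. ∎

**Lemma 5.** *Let $B=\min\{n,33/\delta^2\}$. Then $A$ can be partitioned into at most $2\lceil\log_2B\rceil+2$ acyclic sets.*

*Proof.* Cut $\Theta$ into $\lceil2\pi/\delta\rceil\le8/\delta$ equal intervals. Every angle in $\Theta$ is within $\delta/8$ of one of their midpoints. The *signature* of $\mu$ is the vector of integers $\lfloor2f_\mu(\phi)/\delta\rfloor$, where $\phi$ runs over these midpoints.

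Each coordinate lies in $[0,4/\delta]$ and is nondecreasing in $\mu$. So the indices with a given signature are consecutive, and we call them a *block*. There are at most $1+32/\delta^2$ blocks and at most $n$, hence at most $B$. If $\mu\le\mu'$ lie in one block, then $|\rho_i'|\le2$ gives

$$f_{\mu'}-f_\mu<\frac\delta2+2\cdot2\cdot\frac\delta8=\delta\quad\text{on }\Theta. \tag{11}$$

We prove by induction on $q$ that a union of at most $2^q$ consecutive blocks splits into $2q+2$ acyclic sets, some possibly empty.

For $q=0$, let the block be $\{\mu,\dots,\mu'\}$. If $i\to j$ inside it, then (7) and (11) give

$$\rho_j(\theta_j)<h_j-\delta\le f_{\mu'}(\theta_j)-\delta<f_\mu(\theta_j).$$

So every cycle in the block lies in $Z_\mu$. We split the block's members of $Z_\mu$ by Lemma 4 and assign its other members arbitrarily.

For $q\ge1$, we may assume there are at least two blocks. Divide them into a lower part $L$, with largest index $\mu$, and an upper part $R$, each having at most $2^{q-1}$ blocks. If $i\in L$, $j\in R$ and $i\to j$, then $j\in Z_\mu$ by (8). Thus no arc goes from $L$ to $R\setminus Z_\mu$.

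By induction, each of $L$ and $R\setminus Z_\mu$ splits into $2q$ acyclic sets. We merge these in pairs, which creates no cycle. By Lemma 4, two further sets cover $R\cap Z_\mu$. ∎

### 4) Completion of the proof

We use the weighted form of Dilworth's theorem [16]. For weights $x_i\ge0$ on a finite poset, it gives nonnegative weights on chains that cover each $i$ to extent at least $x_i$, with total equal to the largest weight of an antichain. This form follows from the usual one by replacing elements with incomparable copies and passing to a limit.

Let $\boldsymbol x$ and $\boldsymbol c$ satisfy (6). By Lemma 5, every antichain in a group has weight at most $(2\lceil\log_2B\rceil+2)c_0$. Applying Dilworth's theorem to the four groups, we cover $\boldsymbol x$ by cliques of total weight at most $\gamma c_0$. Hence $\boldsymbol x/\gamma$ satisfies (2) with the same $\boldsymbol c$. ∎

## Appendix B: Proof of Theorem 2

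### 1) The overhearing pattern and its code

For disjoint digraphs $T^1,T^2,T^3$, let $\Delta(T^1,T^2,T^3)$ be their union together with all arcs from $T^1$ to $T^2$, from $T^2$ to $T^3$, and from $T^3$ to $T^1$.

Suppose that each $T^k$ has a downlink codeword $Y^k$, computed from its own messages, from which its destinations can decode. Suppose also that the three codewords have equal length. Then

$$(Y^1\oplus Y^3,\ \ Y^2\oplus Y^3) \tag{12}$$

is such a codeword for $\Delta(T^1,T^2,T^3)$. Indeed, a destination overhears all messages of the next part and can compute that part's codeword. It then obtains all three codewords from (12).

Let $T_0$ be a single session, and let $T_d=\Delta(T_{d-1},T_{d-1},T_0)$. This digraph has $2^{d+1}-1$ sessions and no pair $i\leftrightarrow j$.

At level 0 the session sends one packet. The session added as the third part at level $d$ sends $2^{d-1}$ packets, which serve as its codeword. By (12), $T_d$ has a codeword of $2^d$ packets. The number $K_d$ of delivered packets satisfies $K_0=1$ and $K_d=2K_{d-1}+2^{d-1}$. Thus $K_d=2^dg$ with $g=1+d/2$.

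In the $\lambda$-collision model, this code achieves sum rate $(1/\lambda+1/g)^{-1}$. All cliques are singletons, so

$$\mathcal R_\oplus=\Big\{\boldsymbol x\ge0:\sum_ix_i\le(1/\lambda+1)^{-1}\Big\}.$$

The ratio of the two sum rates is $G_\lambda(g)$.

Now let $w_i$ be the share of session $i$ in the $K_d$ packets. The maximizer of $\sum_iw_i\ln x_i$ over $\mathcal R_\oplus$ is proportional to $\boldsymbol w$, and so is the rate vector of our code. This proves the utility statement in Section II-C.

### 2) Realization by points and lines

Let $\varepsilon=10^{-3}$. We assign to each session of $T_d$ a quadruple $(p_i,q_i,a_i,b_i)\in[-5,5]^4$, so that the numbers $E_{ij}=q_j-a_ip_j-b_i$ satisfy

$$|E_{ij}|\ge\varepsilon^{2d},\qquad E_{ij}<0\iff i\to j\text{ in }T_d. \tag{13}$$

In particular $E_{ii}>0$. For $d=0$, take $(0,1,0,0)$. For the inductive step, we use the three templates

$$(-3,0,0,0),\qquad(1,-1,1,-2),\qquad(4,1,-1,-2),$$

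whose matrix is

$$(E_{ij})=\begin{pmatrix}0&-1&1\\5&0&-1\\-1&2&7\end{pmatrix}. \tag{14}$$

The third template is the new session. Near each of the first two templates $(p^*,q^*,a^*,b^*)$, we place a copy of $T_{d-1}$ by the map

$$(p,q,a,b)\mapsto\big(p^*+\varepsilon p,\ \ q^*+\varepsilon a^*p+\varepsilon^2q,\ \ a^*+\varepsilon a,\ \ b^*-\varepsilon p^*a+\varepsilon^2b\big).$$

These two templates satisfy $q^*=a^*p^*+b^*$. Expanding, we find that each entry $E_{ij}$ within a copy is multiplied by exactly $\varepsilon^2$.

Each new coordinate is within $16\varepsilon$ of its template value, so it stays in $[-5,5]$. An entry between different parts differs from the corresponding entry of (14) by at most $(1+1+5+5)\cdot16\varepsilon<0.2$. This proves (13).

### 3) Realization by unit disks

Let $\eta=\varepsilon^d/35$, and set

$$s_j=\Big(\eta p_j,\ \tfrac12+\eta^2\big(q_j-\tfrac12p_j^2\big)\Big),\qquad t_i=\Big(\eta a_i,\ -\tfrac12+\eta^2\big(b_i+\tfrac12a_i^2\big)\Big). \tag{15}$$

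All these points have norm less than 1. With $\omega=q_j-b_i-(p_j^2+a_i^2)/2$, direct expansion gives

$$|t_i-s_j|^2-1=2\eta^2E_{ij}+\eta^4\omega^2.$$

Since $|\omega|\le35$, we have $\eta^2\omega^2\le\varepsilon^{2d}\le|E_{ij}|$. So the left side has the sign of $E_{ij}$, and the overhearing relation is exactly $T_d$. Moreover,

$$|t_i-s_i|^2\ge1+2\varepsilon^{4d}/1225>(1+10^{-12d-4})^2,$$

which gives the stated margin.

### 4) Proof of (5)

For the lower bound, take the largest $d$ with $2^{d+1}-1\le n$ and $10^{-12d-4}\ge\delta$, and apply (3). If there is no such $d$, then $\log(1/\delta)$ is bounded, and the trivial lower bound 1 suffices.

For the upper bound, (6) gives $\sum_ix_i\le\lambda$ on $\mathcal C$. Routing achieves every vector with sum at most $\lambda/(1+\lambda)$. So the gap is at most $1+\lambda$, and Theorem 1 supplies the other two bounds. ∎

## Appendix C: Proof of Theorem 3

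Let $V_0$ be a single session, and let $V_d=\Delta(V_{d-1},V_{d-1},V_{d-1})$. This digraph has no pair $i\leftrightarrow j$. By (12), $2^d$ downlink packets deliver one packet for each of its $3^d$ sessions. As in Appendix B, the gap is at least $G_\lambda((3/2)^d)$. It remains to realize $V_d$.

We first assign to each session a point $(a_i,b_i)$ and a polynomial $P_i$ of degree at most two. We require every $E_{ij}=P_j(a_i)-b_i$ to be nonzero, and to be negative exactly when $i\to j$. For $V_0$, take the point $(0,0)$ and $P=1$.

For $k\in\{1,2,3\}$, let $Q_k$ be the polynomial of degree at most two with

$$Q_k(k-1)=-1,\qquad Q_k(k)=0,\qquad Q_k(k+1)=1,$$

where these three arguments are reduced modulo 3 to $\{1,2,3\}$. We form the $k$th copy of $V_{d-1}$ by

$$a\mapsto k+\varepsilon a,\qquad b\mapsto Q_k(k+\varepsilon a)+\varepsilon^3b,\qquad P(y)\mapsto Q_k(y)+\varepsilon^3P\big((y-k)/\varepsilon\big).$$

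Entries within a copy are multiplied by $\varepsilon^3$. For $i$ in copy $k$ and $j$ in copy $l\ne k$, the entry $E_{ij}$ tends to $Q_l(k)$ as $\varepsilon\to0$, because $\deg P\le2$. A small enough $\varepsilon>0$ therefore gives $V_d$.

Write $P_j(y)=u_jy^2+v_jy+\omega_j$. Multiplying all $P_j$ and $b_i$ by one small positive constant preserves the signs of the $E_{ij}$. We may thus assume that

$$r_j:=\frac1{1+2u_j}\in[1-\sigma,1+\sigma].$$

For a small $\eta>0$, define $t_i$ as in (15), and put

$$s_j=\Big(-\eta r_jv_j,\ \ r_j-\tfrac12+\eta^2\big(\omega_j-\tfrac12r_jv_j^2\big)\Big).$$

Using $1-r_j=2u_jr_j$, we obtain

$$|t_i-s_j|^2-r_j^2=2r_j\eta^2E_{ij}+O(\eta^4).$$

For small enough $\eta$, the overhearing relation is exactly $V_d$, and no source reaches its own destination. Finally, $|s_j|\to r_j-\frac12$ and $|t_i|\to\frac12$ as $\eta\to0$. So every source reaches the relay, and the relay reaches every destination. ∎

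## Appendix D: Proofs of Propositions 1 and 2

*Proof of Proposition 1.* We replicate the sessions of the wheel topology [2]. Choose $R\in(1/2,1)$ with $2R\cos(\pi/k)<1$. Take $k$ equally spaced points $y_1,\dots,y_k$ on the circle of radius $R$ around $o$. Group $l$ consists of $k$ sessions with sources close to $y_l$ and destinations close to $-y_l$.

We have $|2y_l|>1$, and $|y_l+y_{l'}|\le2R\cos(\pi/k)<1$ for $l\ne l'$. So the cliques are exactly the sets with at most one session in each group.

Choose one session from each group, independently and uniformly, to obtain a clique $C$. Let $a$ be the largest integer with $a!\le N$, so that $1\le a\le1+\log_2N$. For each $m\in\mathcal M$,

$$\Pr\big[\,|m\cap C|\ge a+1\,\big]\le\binom{k}{a+1}k^{-(a+1)}\le\frac1{(a+1)!}<\frac1N.$$

Hence some $C$ meets every member of $\mathcal M^+$ in at most $a$ sessions.

Give a common rate to the sessions of $C$ and rate zero to the others. In $\mathcal R_\oplus$, the rate $1/(k/\lambda+1)\ge1/2$ is feasible. In $\mathcal R(\mathcal M)$, summing (2) over $C$ bounds the rate by $a/k$. Thus $\gamma\ge k/(2a)$. ∎

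*Proof of Proposition 2.* We use the polar notation of Appendix A, without perturbing the network. If $i\leftrightarrow j$, then (7) shows that $\rho_i-\rho_j$ has opposite signs at $\theta_i$ and $\theta_j$. Hence $\theta_i\ne\theta_j$ and $t_i\ne t_j$.

We first recall a standard fact. If a unit disk contains both intersection points of two unit circles, then it contains the intersection of their disks. To see this, place the two centers at $(\pm a,0)$ and the intersection points at $(0,\pm b)$, where $a,b>0$ and $a^2+b^2=1$. A point $y$ in both disks and the center $z$ of the third disk satisfy

$$|y|^2+2a|y_1|\le b^2,\qquad |z|^2+2b|z_2|\le a^2.$$

In particular, $|y_2|\le b$ and $|z_1|\le a$. Therefore

$$|y-z|^2\le|y|^2+|z|^2+2a|y_1|+2b|z_2|\le1.$$

Now fix $v$, and rotate the plane so that $\theta_v=0$. Let $i,j,k$ be in the list of $v$, with $0<\theta_i<\theta_j<\theta_k<2\pi$ and $i\leftrightarrow j\leftrightarrow k$. We claim that $i\leftrightarrow k$.

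Suppose that $i\not\to k$. By (7), we then have $\rho_i<\min\{\rho_j,\rho_v\}$ at both $\theta_i$ and $\theta_k$. We also have $\rho_i>\rho_v$ at $0$, and $\rho_i>\rho_j$ at $\theta_j$.

So $\rho_i-\rho_v$ has a zero in $(0,\theta_i)$ and another in $(\theta_k,2\pi)$. Distinct circles meet at most twice, so $\rho_i<\rho_v$ throughout $[\theta_i,\theta_k]$. The function $\rho_i-\rho_j$ has two zeros in this interval. Hence both intersection points of circles $i$ and $j$ lie in $D_v$.

The fact above now gives $s_v\in D_i\cap D_j\subseteq D_v$, which contradicts (1). Thus $i\to k$. By reflection, $k\to i$ as well, and the claim follows.

By the claim, every sequence considered in line 4 forms a clique together with $v$. Conversely, every clique containing $v$ yields such a sequence when its other members are sorted by angle. So $m_v$ is a heaviest clique containing $v$. Each of the $n$ choices of $v$ takes $O(n^2)$ operations. ∎
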